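\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\cum}{\mathrm{cum}}
\allowdisplaybreaks

\title{Averages of multilayer random dot product graphs:\\
Information loss and online change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

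\begin{document}
\maketitle

\begin{abstract}
We study the average of $T$ independent multilayer random dot product graphs on $n$ nodes, with latent positions redrawn at every time point, and ask which changes of the model remain visible in it. Take any two fixed models with the same mean edge probabilities and with all edge probabilities bounded away from zero and one. For $T\ge n^{1+\epsilon}$, we show that the squared Hellinger distance between the two averages is of exact order $1\wedge\max n^{v}/T^{e-2}$. The maximum runs over the diagrams, with $v$ nodes and $e$ edges or half-edges, whose centred moments differ between the models. Consequently, a change in the covariances is visible for every $T$, while any other change is erased by averaging: either at one of the sharp horizons $T\asymp n^{3},n^{2},n^{5/3},\ldots,n^{1+2/k},\ldots$, or already at $T=n^{1+o(1)}$. Stochastic block models realize every case. For streams of which only batch sums are released, we give an online change point procedure that needs to know neither model, and prove that its delay is optimal up to a logarithmic factor.
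\end{abstract}

\section{Introduction}

Network data are often released in aggregate. A transport authority may report how often each pair of stations was connected during a year, separately for each operator, without releasing the daily networks. The analyst then sees a sum of adjacency tensors. If every node keeps its latent position, summing reduces the noise and leaves the signal in place. If the positions are redrawn, or if nodes cannot be matched across time, summing also mixes the signal.

\citet{wang2023} study online change point detection for multilayer random dot product graphs (MRDPGs) in this second situation. They first average the adjacency tensors over a time window and only then estimate, and they attribute their improved rates to this order of operations. Their work suggests the following question.
\begin{quote}
\emph{Which features of an MRDPG survive in the average of $T$ independent copies, and for how large a $T$?}
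\end{quote}
For a fixed number of nodes $n$ and $T\to\infty$, the central limit theorem leaves only means and covariances. For $T=1$ and $n\to\infty$, any two distinct models can be told apart. We describe what happens between these extremes. Features are lost one after another, in an order determined by small graphs, and we find the rate at which each is lost.

\subsection{Related literature}

\noindent\textbf{Change points in networks.} MRDPGs were introduced by \citet{jones2020}. For labelled networks, \citet{yu2021} give nearly matching bounds on the online detection delay. For random latent positions, \citet{padilla2022} embed each network separately and leave the use of averages as an open direction. \citet{wang2023} obtain delay bounds based on averages; we return to them in Section~\ref{sec-compare}.

\medskip
\noindent\textbf{Wishart matrices and latent geometry.} A sum of $T$ low-rank matrices resembles a Wishart matrix with $T$ degrees of freedom. \citet{jiang2015} and \citet{bubeck2016} show that an $n\times n$ Gaussian Wishart matrix is close in total variation to a Gaussian matrix when $T\gg n^3$. The latter authors show, using signed triangles, that this is sharp. There are versions for log-concave entries \citep{bubeck2018} and for random intersection matrices \citep{brennan2020}. \citet{mao2026} and \citet{maowee2026} give recent sharp results for geometric graphs. Closest to us, \citet{chetelat2019} construct a sequence of approximations to the Gaussian Wishart density, the $k$th of which is valid for $T\gg n^{1+2/k}$. The exponents in our Theorem~\ref{thm-horizon} appeared there first.

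\medskip
\noindent\textbf{Testing with subgraph counts.} \citet{gunderson2020} define graph cumulants, which are additive under sums of independent networks. \citet{dan2026} finds the number of separately observed, unaligned graphs needed to distinguish weak planted partitions from an Erd\H{o}s--R\'enyi graph, and points out the role of paths when degrees are heterogeneous. \citet{skeja2026} use unicyclic graphs to obtain low-degree thresholds for testing one planted model against another.

\subsection{List of contributions}

First, we determine up to constants the Hellinger distance between the averages generated by two fixed MRDPGs (Theorem~\ref{thm-main}). Both models may have latent structure, the latent distributions may be discrete, and the degrees may be heterogeneous. The result holds for $T\ge n^{1+\epsilon}$, so the number of summands can be far smaller than the dimension of the tensor.

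Second, we classify changes by the window length at which they disappear (Theorem~\ref{thm-horizon}). The classification shows a benefit of multiple layers. Two balanced communities in one layer are erased once $T\gg n^3$, but the same communities shared by two layers are never erased.

Third, we give an online procedure for batch-aggregated streams, together with a lower bound on the delay of every procedure (Theorem~\ref{thm-delay}).

The main technical step is Lemma~\ref{lem-score}. It shows that a sum of networks, once given a Gaussian component, is as stable under shifts of the node effects as a Gaussian tensor with the same covariance, even when those effects are discrete.

\subsection{Notation and organization of the paper}

We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|_{L^\beta}$ the $L^\beta$ norm of a random variable. Convolution of measures is denoted by $*$ and total variation distance by $\TV$. The Hellinger distance is given by $\hel^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. It does not increase under Markov kernels, and $\TV^2\le\hel^2\le2\TV$ for probability measures.

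Section~\ref{sec-average} treats a single average and Section~\ref{sec-online} treats online detection. Section~\ref{sec-conclusion} lists what remains open. The proofs are in the Appendices.

\section{Averages of multilayer random dot product graphs}\label{sec-average}

\subsection{Model description}

\begin{definition}[MRDPG with random latent positions]\label{def-model}
A model $\cM$ consists of a distribution $\mathcal F$ on $\R^d$ and symmetric matrices $W_{(1)},\ldots,W_{(L)}$ with $x^\top W_{(l)}y\in[0,1]$ on the support of $\mathcal F$. A snapshot $\bA$ is generated by drawing $X_1,\ldots,X_n$ independently from $\mathcal F$ and then, conditionally independently,
\[
\bA_{i,j,l}=\bA_{j,i,l}\sim\mathrm{Bernoulli}(X_i^\top W_{(l)}X_j),\qquad 1\le i<j\le n,\ l\in[L].
\]
\end{definition}

This is the undirected model of \citet{wang2023}, without self-loops. We regard $\bA$ as a vector in $\R^N$, where $N=L\binom n2$, and denote its law by $\mu$. Observing the average of $T$ independent snapshots is equivalent to observing their sum $\bS\sim\mu^{*T}$.

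Write $\bA_{ij}=(\bA_{i,j,l})_{l\in[L]}$. Its Hoeffding decomposition is
\begin{equation}\label{eq-hoeffding}
\bA_{ij}=p+g(X_i)+g(X_j)+K_{ij},\qquad p=\E\bA_{12},\quad g(x)=\E(\bA_{12}\mid X_1=x)-p .
\end{equation}
We call $g(X_i)$ the node effect. The remainder satisfies $\E(K_{ij}\mid X_i)=\E(K_{ij}\mid X_j)=0$. We index the joint moments of these variables by diagrams.

\begin{definition}[Diagrams]\label{def-diagram}
An \emph{item} is either a \emph{leg} $(i,l)$, which carries the variable $g_l(X_i)$, or an \emph{edge} $(\{i,j\},l)$ with $i\ne j$, which carries the variable $K_{ij,l}$. A \emph{diagram} $H$ is a finite nonempty multiset of items, up to relabelling of the nodes. Its \emph{moment} $m(H)$ is the expectation of the product of the variables carried by its items.

Let $v(H)$ be the number of nodes touched by $H$, let $e(H)$ be its number of items, and let $\ex(H)=e(H)-v(H)$ be its \emph{excess}. The \emph{degree} of a node is the number of items touching it.
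\end{definition}

Moments do not depend on $n$. For instance, if $\Sigma=\mathrm{Cov}(X_1)$, a cycle of length $v\ge3$ with layers $l_1,\ldots,l_v$ has moment $\mathrm{tr}(W_{(l_1)}\Sigma\cdots W_{(l_v)}\Sigma)$. Two facts are used throughout.
\begin{itemize}
\item[(F1)] If a node of $H$ has degree one, then $m(H)=0$, as one sees by integrating over that node. By the moment--cumulant formula, the joint cumulant of the variables of $H$ also vanishes.
\item[(F2)] Moments multiply over connected components, by independence.
\end{itemize}

We compare two models $\cM_0$ and $\cM_1$, and mark the associated quantities with subscripts $0$ and $1$. Let
\[
\cD=\{H:\ m_0(H)\ne m_1(H)\}.
\]
By (F1), every $H\in\cD$ has all degrees at least two, and hence $\ex(H)\ge0$.

\begin{assumption}\label{ass-model}
The models $\cM_0$ and $\cM_1$ have $L$ layers each and do not depend on $n$ or $T$. $(a)$ All their edge probabilities lie in $[\eta,1-\eta]$ for some $\eta\in(0,1/2)$. $(b)$ It holds that $p_0=p_1$ and $\cD\ne\emptyset$.
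\end{assumption}

Part $(b)$ excludes only trivial cases. If $p_0\ne p_1$, the layerwise means of $\bS/T$, whose variances are $O(1/(nT))$, separate the models for every $T$ as $n\to\infty$. If $p_0=p_1$ and $\cD=\emptyset$, then $\mu_0=\mu_1$. The latent dimensions may differ, and there is no eigenvalue condition. In fact the proofs apply to arbitrary symmetric measurable kernels in place of $x^\top W_{(l)}y$.

\subsection{The information in an average}

For $T>n\ge2$, define
\begin{equation}\label{eq-Lambda}
\Lambda=\max_{H\in\cD}\frac{n^{v(H)}}{T^{e(H)-2}} .
\end{equation}
Only finitely many diagrams compete in this maximum. Among the diagrams of $\cD$ with the least excess, let $q_*$ be the least number of items. Since
\[
n^{v(H)}T^{-e(H)}=(n/T)^{e(H)}\,n^{-\ex(H)}<1
\]
whenever $\ex(H)\ge0$, every maximizer has at most $q_*$ items. By (F2), every maximizer is also connected.

\begin{theorem}\label{thm-main}
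Let Assumption~\ref{ass-model} hold and let $\epsilon>0$. There are constants $c,C,n_0>0$, depending only on the two models and $\epsilon$, such that for all $n\ge n_0$ and $T\ge n^{1+\epsilon}$,
\[
c\,(1\wedge\Lambda)\le\hel^2(\mu_0^{*T},\mu_1^{*T})\le C\,(1\wedge\Lambda).
\]
\end{theorem}

The proof is in Appendix~\ref{app-main}. A diagram contributes more than one to \eqref{eq-Lambda} as long as $T^{e-2}<n^{v}$. For $T>n$, this requires excess zero or one. Among connected diagrams with all degrees at least two, those of excess zero are the cycles, including the double edges. Those of excess one are the paths with a leg at each end, the diagrams with one cycle and one leg, and the diagrams with two independent cycles and no leg.

\begin{definition}[Index of a change]\label{def-index}
For connected $H\in\cD$, let $k(H)=e(H)-2$ if $\ex(H)=0$, and $k(H)=2\{e(H)-2\}$ if $\ex(H)=1$. The index $k_*$ is the least of these numbers, with $k_*=\infty$ if there is none.
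\end{definition}

Thus $k_*=0$ exactly when $g(X_1)$ or $K_{12}$ has different covariance matrices under the two models. If $k(H)\ge1$, then $v(H)/\{e(H)-2\}=1+2/k(H)$.

\begin{theorem}\label{thm-horizon}
Let Assumption~\ref{ass-model} hold, let $n\to\infty$, and let $T=T(n)\ge1$.
\begin{itemize}
\item[$(i)$] If $k_*=0$, then $\TV(\mu_0^{*T},\mu_1^{*T})\to1$.
\item[$(ii)$] If $1\le k_*<\infty$, then
\[
\TV(\mu_0^{*T},\mu_1^{*T})\to
\begin{cases}1,& T/n^{1+2/k_*}\to0,\\ 0,& T/n^{1+2/k_*}\to\infty.\end{cases}
\]
\item[$(iii)$] If $k_*=\infty$ and $T\ge n^{1+\epsilon}$ for some fixed $\epsilon>0$, then $\TV(\mu_0^{*T},\mu_1^{*T})\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app-horizon}. We call $n^{1+2/k_*}$ the \emph{horizon} of the change.

\subsection{Examples}

The following stochastic block models realize every value of $k_*$. The letters $s_i$, $s_i'$ and $s_{ia}$ denote independent uniform signs, and $\lambda,\gamma\ne0$ are small constants.

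\begin{example}[One layer and two layers]\label{ex-layers}
Let $\cM_0$ have edge probability $1/2$ and let $\cM_1$ have edge probabilities $1/2+\lambda s_is_j$, in every layer. In both models $g=0$ and $K_{ij,l}^2=1/4$. For $L=1$, the smallest diagram in $\cD$ is the triangle, with moments $0$ and $\lambda^3$. Hence $\Lambda=n^3/T$ and the horizon is $n^3$. For $L=2$, the double edge that uses both layers has moments $0$ and $\lambda^2$, so $k_*=0$. When $T\gg n^3$, each averaged layer alone is uninformative, yet the two together separate the models.
\end{example}

\begin{example}[Do the high-degree nodes form a community?]
Let $L=1$, with edge probabilities
\[
1/2+\gamma(s_i+s_j)+\lambda s_i's_j'\qquad\text{and}\qquad 1/2+\gamma(s_i+s_j)+\lambda s_is_j .
\]
The variances of $g(X_1)$ and $K_{12}$ agree, and so do all cycle moments. The edge with a leg at each end has moments $0$ and $\gamma^2\lambda$. Hence $\Lambda=n^2/T$ and the horizon is $n^2$.
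\end{example}

\begin{example}[Every positive index]
Fix $r\ge3$ and let $L=1$. Take edge probabilities $1/2+\sum_{a=1}^r\lambda_as_{ia}s_{ja}$, where $\lambda_a=\cos(\varphi+2\pi a/r)/(4r)$, with $\varphi=0$ under $\cM_0$ and $\varphi=\pi/r$ under $\cM_1$. Expanding the cosines into exponentials shows that the power sums $\sum_a\lambda_a^v$ agree for $v<r$ and differ for $v=r$. Since $g=0$ and $K_{ij}^2=1/4$, each $m(H)$ is a symmetric polynomial in $(\lambda_a)$ of degree at most $e(H)$. Therefore $\cD$ contains the $r$-cycle and no diagram with fewer items. Hence $k_*=r-2$ and $\Lambda=n^r/T^{r-2}$.
\end{example}

\begin{example}[Infinite index]
Let $L=1$, with edge probabilities $1/2+\lambda x_ix_j$. Draw $x_i$ from the three-point or from the four-point Gauss--Hermite distribution. These have the same first five moments and different sixth moments. Here $g=0$, and a connected diagram without legs, with degrees at least two and excess at most one, has all degrees at most four. Thus $k_*=\infty$. Three triangles sharing one node form a diagram in $\cD$.
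\end{example}

\subsection{Comparisons with the existing literature}\label{sec-compare}

\citet[Section~4.1]{wang2023} measure a change by $\kappa=\|G_0-G_1\|_\infty$, where $G$ is the kernel-smoothed law of $(X_1^\top W_{(l)}X_2)_{l\in[L]}$. Their delay bound assumes that $\kappa>C_{\mathcal K}\max_{\iota\in\{0,1\}}\|G_\iota-\widetilde G_\iota\|_\infty$, where $C_{\mathcal K}>2$ and $\widetilde G$ is the kernel centred at $p$. They regard this condition as largely an artefact of their proof. By the triangle inequality, it forces $p_0\ne p_1$. The changes studied here are therefore all outside their guarantee. Moreover, the one-layer change in Example~\ref{ex-layers} has $\kappa>0$ for the Gaussian kernel and is invisible to every statistic of an average of $T\gg n^3$ snapshots. Some condition beyond $\kappa>0$ is thus necessary for long windows to be useful. Our lower bounds do not restrict a procedure that also has access to short windows.

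The latent geometry results cited above compare a structured law with one that has independent entries. Theorem~\ref{thm-main} compares two structured laws, neither of which has a tractable likelihood. The approximations of \citet{chetelat2019} concern one law and use its explicit density. Theorem~\ref{thm-horizon} shows that their exponents are two-sided testing thresholds, and that for averaged networks no other threshold exponent above one occurs. Theorem~\ref{thm-main} also gives the exact order of the distance beyond the threshold, which is what determines the detection delay.

\section{Online change point analysis with aggregated data}\label{sec-online}

Let $\bA(1),\bA(2),\ldots$ be independent snapshots. We observe only the batch sums
\[
\bS(b)=\sum_{t=(b-1)T+1}^{bT}\bA(t),\qquad b=1,2,\ldots
\]

\begin{assumption}[No change point]\label{ass-none}
All snapshots follow $\cM_0$. We denote this law by $\P_\infty$.
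\end{assumption}

\begin{assumption}[One change point]\label{ass-one}
The snapshots follow $\cM_0$ up to some time $t_*$ and $\cM_1$ afterwards. We put $\Delta=\lfloor t_*/T\rfloor$ and denote this law by $\P_\Delta$.
\end{assumption}

\subsection{Online change point detection}

We monitor one statistic for each small diagram. Contrasts within triples of nodes separate the terms of \eqref{eq-hoeffding} without any knowledge of the model. Weighting batches by roots of unity turns a moment into a cumulant, a device due to \citet{good1975}.

\begin{definition}[Diagram statistic]\label{def-stat}
Let $n'=\lfloor n/4\rfloor$. Fix $n'$ disjoint triples of nodes, the $i$th being $(i_1,i_2,i_3)$, and a set $\mathcal R$ of $n'$ further \emph{reference} nodes. With $(c_1,c_2,c_3)=(2,-1,-1)$, define for each item on the node set $[n']$ the linear functional
\[
\xi_{(\{i,j\},l)}(\bS)=\sum_{r,s=1}^3c_rc_s\bS_{i_r,j_s,l},\qquad
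\xi_{(i,l)}(\bS)=\frac1{n'}\sum_{w\in\mathcal R}\sum_{r=1}^3c_r\bS_{i_r,w,l}.
\]
Let $H$ have node set $[v]$ and $e\ge2$ items, and let $\omega$ be a primitive $e$th root of unity. Given batches $\bS(1),\ldots,\bS(e)$, put $\widetilde\bS=\sum_{b=1}^e\omega^b\bS(b)$ and
\[
\Phi_H=\frac1{eT}\,\mathrm{Re}\ \operatorname*{ave}_{\phi}\ \prod_{a\in H}\xi_{\phi(a)}(\widetilde\bS),
\]
where the average is over all injections $\phi:[v]\to[n']$.
\end{definition}

Fix an integer $q\ge2$. Let $\mathcal C_q$ be the finite set of connected diagrams with at most $q$ items and all degrees at least two. Lemma~\ref{lem-stat} shows that, under any single model and for $T\ge n\ge8q$,
\begin{equation}\label{eq-V}
\mathrm{Var}(\Phi_H)\le V_H:=C_q\,T^{e(H)-2}/n^{v(H)},\qquad H\in\mathcal C_q,
\end{equation}
where $C_q$ depends only on $q$. Divide the stream into groups of $q$ consecutive batches, and let $\Phi_H(u)$ be computed from the first $e(H)$ batches of group $u$.

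We combine these values by the median of means \citep[see][]{lugosi2019}. For a list of $s\ge b$ numbers, $\mathrm{med}_b$ denotes a median of the means of its first $b$ blocks of length $\lfloor s/b\rfloor$. Put $b_t=\lceil8\log(4|\mathcal C_q|t^3/\alpha)\rceil$. For $b_t\le s\le t/2$, the scan statistic and its threshold are
\[
\widehat D_{s,t}=\max_{H\in\mathcal C_q}V_H^{-1/2}\Big|\mathrm{med}_{b_t}\{\Phi_H(u)\}_{u=1}^{s}-\mathrm{med}_{b_t}\{\Phi_H(u)\}_{u=t-s+1}^{t}\Big|,
\qquad \tau_{s,t}=2\sqrt{8b_t/s}.
\]

\begin{algorithm}[ht]
\caption{Online detection from batch sums}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} batch sums $\{\bS(b)\}_{b\ge1}$, diagram size $q$, level $\alpha$.
\For{$t=1,2,\ldots$}
\State Read the $t$th group of $q$ batches and compute $\Phi_H(t)$ for all $H\in\mathcal C_q$.
\State Stop if $\widehat D_{s,t}>\tau_{s,t}$ for some integer $s\in[b_t,t/2]$.
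\EndFor
\State \textbf{Output:} $\widehat\Delta=qt$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}

\begin{assumption}[Signal-to-noise ratio condition]\label{ass-snr}
For a sufficiently large constant $C_{\mathrm{SNR}}$, depending on the two models and $q$, it holds that $\Delta\ge1$ and $(1\wedge\Lambda)\Delta\ge C_{\mathrm{SNR}}\log(\Delta/\alpha)$.
\end{assumption}

\begin{theorem}\label{thm-delay}
Let Assumption~\ref{ass-model} hold, and let $\epsilon>0$ and $q\ge q_*$. There are constants $c,C,n_0>0$, depending only on the two models, $\epsilon$ and $q$, such that the following hold for $n\ge n_0$, $T\ge n^{1+\epsilon}$ and $\alpha\in(0,1/8)$.
\begin{itemize}
\item[$(i)$] Under Assumption~\ref{ass-none}, Algorithm~\ref{alg} satisfies $\P_\infty\{\widehat\Delta<\infty\}\le\alpha$.
\item[$(ii)$] Under Assumptions~\ref{ass-one} and~\ref{ass-snr}, it satisfies
\[
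\P_\Delta\Big\{\Delta<\widehat\Delta\le\Delta+\frac{C\log(\Delta/\alpha)}{1\wedge\Lambda}\Big\}\ge1-\alpha .
\]
\item[$(iii)$] Suppose that $\Lambda\le c$ and $t_*=\Delta T$. Let $\widetilde\Delta$ be any stopping time of the batch sums, possibly depending on both models. If $\P_\infty\{\widetilde\Delta<\infty\}\le\alpha$ and $\P_\Delta\{\widetilde\Delta\le\Delta+B\}\ge1-\alpha$ for an integer $B\ge0$, then $B\ge c\log(1/\alpha)/\Lambda$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app-delay}. Beyond the horizon, the optimal delay is thus $\min_{H\in\cD}T^{e(H)-2}/n^{v(H)}$ batches, up to the logarithmic factor. The two bounds agree up to constants when $\log\Delta=O(\log(1/\alpha))$. In the one-layer case of Example~\ref{ex-layers}, a single snapshot distinguishes the models. With batches of length $T\gg n^3$, detecting the same change takes at least of order $T^2/n^3$ snapshots. The parameter $q$ need only be an upper bound on $q_*$, and the statistics of one group can be computed in $O(n^q)$ operations.

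\section{Conclusions}\label{sec-conclusion}

We have found how much information an average of MRDPGs retains about a fixed change, and what this implies for online detection. Several questions remain open. Our constants depend on the two models, so we do not cover sparse networks, shrinking changes or a growing number of layers. For changes of infinite index, we do not describe the range $T\le n^{1+o(1)}$. We have not computed the limiting total variation distance at the horizon, as \citet{racz2019} did for Gaussian Wishart matrices at $T\asymp n^3$. Finally, it would be useful to allow latent positions that persist for several time points, as in \citet{padilla2022}.

\appendix
\section*{Appendices}

Constants denoted by $C$ may change from line to line. They may depend on the models and on fixed parameters such as $\epsilon$, but never on $n$ or on the number of snapshots.

\section{Proof of Theorem~\ref{thm-main}}\label{app-main}

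\subsection{Additional notation}

Call $H\in\cD$ \emph{leading} if it is connected and no diagram in $\cD$ has the same number of items and more nodes. Every maximizer in \eqref{eq-Lambda} is leading. Let
\[
\delta_*=\min\{|m_0(H)-m_1(H)|:\ H\in\cD,\ e(H)\le q_*\}>0 .
\]

For a given model, let $\Gamma=\mathrm{Cov}\{g(X_1)\}$, with pseudoinverse $\Gamma^+$. Define $J:(\R^L)^n\to\R^N$ by
\[
(Ju)_{ij}=\Gamma\Gamma^+(u_i+u_j),\qquad\text{so that}\quad\|Ju\|^2\le2n\|u\|^2 .
\]
Put $\mathbf g=(g(X_i))_{i\in[n]}$ and $\mathbf K=(K_{ij})_{i<j}$. Since $g(X_i)$ lies in the range of $\Gamma$ almost surely, \eqref{eq-hoeffding} reads $\bA-\E\bA=J\mathbf g+\mathbf K$.

Let $Z$ be a standard Gaussian vector in $\R^N$ and let $\sigma>0$. For a polynomial $Q(z)=\sum_\gamma a_\gamma z^\gamma$ on $\R^N$, put
\[
Q^\sharp=\sum_\gamma a_\gamma\sigma^{-|\gamma|}\mathrm{He}_\gamma(Z),\qquad
\|Q\|_\sigma^2=\E(Q^\sharp)^2=\sum_\gamma a_\gamma^2\,\gamma!\,\sigma^{-2|\gamma|},
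\]
where $\mathrm{He}_\gamma$ are the Hermite polynomials. Suppose that $F(y)=\E f(y+\sigma Z)$ with $|f|\le1$. Gaussian integration by parts gives
\begin{equation}\label{eq-ibp}
Q(\nabla)F(y)=\E\{Q^\sharp f(y+\sigma Z)\}.
\end{equation}
For a tensor $\mathbf B$ of order $m$, it follows that
\begin{equation}\label{eq-gauss}
|\langle\mathbf B,\nabla^mF(y)\rangle|\le\|\langle\mathbf B,z^{\otimes m}\rangle\|_\sigma\le\sqrt{m!}\,\sigma^{-m}\|\mathbf B\| .
\end{equation}
In particular, the Taylor series of $F$ converges absolutely to $F$ everywhere. Writing $\partial_R=\langle R,\nabla\rangle$, we have $\exp(\partial_R)F(y)=F(y+R)$.

We use three moment inequalities, valid for $\beta\ge2$.
\begin{itemize}
\item[(M1)] If $Q$ has degree at most $\ell$, then $\|Q^\sharp\|_{L^\beta}\le(\beta-1)^{\ell/2}\|Q\|_\sigma$. This is Gaussian hypercontractivity \citep[Chapter~5]{janson1997}.
\item[(M2)] The mean of $M$ independent copies of a centred random element $\Psi$ of a Hilbert space has $L^\beta$ norm at most $C_\beta M^{-1/2}\|\Psi\|_{L^\beta}$. This follows from symmetrization and the Khintchine--Kahane inequality \citep{ledoux1991}.
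\item[(M3)] If $U_1,\ldots,U_m$ are independent random vectors with $\|\langle u,U_a\rangle\|_{L^\beta}\le\theta\|u\|$ for all $u$ and $a$, then $\|\langle\mathbf B,U_1\otimes\cdots\otimes U_m\rangle\|_{L^\beta}\le\theta^m\|\mathbf B\|$. To see this, condition on $U_2,\ldots,U_m$, apply the triangle inequality in $L^{\beta/2}$, and use induction.
\end{itemize}

\subsection{Sketch of the proof}

The lower bound follows from the mean and variance of $\Phi_H$ (Lemma~\ref{lem-stat}). For the upper bound we use Lindeberg's method. We replace half of the snapshots one at a time, while the other half acts as noise. That noise contains a Gaussian component (Lemma~\ref{lem-gauss}), which is large enough to hide $\mathbf K$. It does not hide $J\mathbf g$, so we also use the node effects of the other snapshots (Lemma~\ref{lem-score}). Together with a count of diagrams (Lemma~\ref{lem-count}), this shows that one replacement costs $O(\sqrt\Lambda/T)$ in Hellinger distance.

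\subsection{Auxiliary results}

\begin{lemma}\label{lem-stat}
Let $H$ be a connected diagram with $v$ nodes, $e$ items and all degrees at least two. Let $n\ge8e$ and $T\ge1$, and compute $\Phi_H$ from independent batches of one model.
\begin{itemize}
\item[$(a)$] If $H$ is leading, then $|\E_0\Phi_H-\E_1\Phi_H|\ge|m_0(H)-m_1(H)|$.
\item[$(b)$] Under any model, $\mathrm{Var}(\Phi_H)\le C(T^{e-v-1}/n+T^{e-2}/n^v)$, where $C$ depends only on $e$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1.} Since $c_1+c_2+c_3=0$, a snapshot satisfies
\begin{equation}\label{eq-xi}
\xi_{(\{i,j\},l)}(\bA)=\sum_{r,s}c_rc_sK_{i_rj_s,l},\qquad
\xi_{(i,l)}(\bA)=\sum_rc_r\Big\{g_l(X_{i_r})+\frac1{n'}\sum_{w\in\mathcal R}K_{i_rw,l}\Big\}.
\end{equation}
These variables are bounded by an absolute constant. For a multiset $B$ of items, let $\cum(B)$ be the joint cumulant of $\{\xi_a(\bA)\}_{a\in B}$. Cumulants are multilinear and add over independent summands. Hence the joint cumulant of $\{\xi_a(\widetilde\bS)\}_{a\in B_1}$ and the conjugates of $\{\xi_a(\widetilde\bS)\}_{a\in B_2}$ equals
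\begin{equation}\label{eq-cum}
T\,\cum(B_1\cup B_2)\sum_{b=1}^e\omega^{b(|B_1|-|B_2|)} .
\end{equation}
This vanishes if one of $B_1,B_2$ is empty and the other has fewer than $e$ items. Writing a moment as a sum over partitions of products of cumulants, we obtain $\E\Phi_H=\cum(H)$.

\medskip
\noindent\textbf{Step 2.} Expand $\cum(H)$ using \eqref{eq-xi}. Each end of an item chooses a member of its triple, and each leg either remains a leg or becomes an edge to a reference node. This gives a linear combination of cumulants of diagrams $H'$ with $e$ items, whose coefficients do not depend on the model.

Each $H'$ has at least $v$ nodes. It has exactly $v$ only if no reference node is used and all ends at each node of $H$ choose the same member. In that case $H'=H$ up to relabelling, and these terms have total coefficient
\[
\prod_{i\in[v]}\{2^{\deg i}+2(-1)^{\deg i}\}\ge1 .
\]
Now write each cumulant in terms of moments. By (F2), the product of moments over the blocks of a partition is the moment of the disjoint union of those blocks. As $H$ is connected, every nontrivial partition of $H$ gives a disjoint union with more than $v$ nodes. Thus $\cum(H)$ is the displayed coefficient times $m(H)$, plus a model-independent combination of moments of diagrams with $e$ items and more than $v$ nodes. If $H$ is leading, the latter moments agree under the two models. This proves $(a)$.

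\medskip
\noindent\textbf{Step 3.} Take two injections $\phi,\phi'$ whose images share $h$ triples. By \eqref{eq-cum}, the covariance of the corresponding complex products is a sum over those partitions $\pi$ of the $2e$ items in which every block meets both copies of $H$. Each term is at most $CT^{|\pi|}$ in absolute value.

Consider a nonzero term. Let $B$ be one of its blocks and $B_1$ the part of $B$ in the first copy. Let $n_B$ be the number of unshared triples touched by $B_1$. By \eqref{eq-xi} and (F1), each of them is touched at least twice by $B_1$. Moreover, $B_1$ contains a leg or touches a shared triple, since otherwise its variables would be independent of the rest of $B$. Counting the ends of items at unshared triples gives $2n_B\le2|B_1|-1$, that is, $|B_1|\ge n_B+1$. Summing over blocks gives
\[
e\ge(v-h)+|\pi| .
\]
The covariance is therefore at most $CT^{e-v+h}$.

If $h=0$, we gain a further factor $C/n$. Indeed, a term in the expansion of $\cum(B)$ by \eqref{eq-xi} then vanishes unless the two copies use a common reference node, and such terms have total weight $O(1/n)$. The fraction of pairs $(\phi,\phi')$ sharing $h$ triples is at most $Cn^{-h}$. Hence
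\[
\mathrm{Var}(\Phi_H)\le CT^{e-v-2}\Big\{\frac1n+\sum_{h=1}^v\Big(\frac Tn\Big)^h\Big\},
\]
which gives $(b)$. For $T\ge n$ the term $h=v$ dominates, which gives \eqref{eq-V}.
\end{proof}

The next lemma extracts fair coins from the Bernoulli noise, as in \citet{davis1995}, and then inverts an Edgeworth expansion. We write $\mathrm{round}$ for coordinatewise rounding to the nearest integer.

\begin{lemma}\label{lem-gauss}
Let a model satisfy Assumption~\ref{ass-model}$(a)$ and let $D$ be a positive integer. For all $M\ge C$, there is a random vector $\Xi$, independent of $Z$, such that the law of $\mathrm{round}(\Xi+\sqrt{\eta M/16}\,Z)$ is within total variation distance $CNM^{-D}$ of $\mu^{*M}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} A $\mathrm{Bernoulli}(P)$ variable with $P\in[\eta,1-\eta]$ can be generated as a fair coin with probability $2\eta$, and as a $\mathrm{Bernoulli}((P-\eta)/(1-2\eta))$ variable otherwise. Let $m=2\lfloor\eta M/2\rfloor$. By Chernoff's bound, outside an event of probability $N\exp(-\eta M/4)$, every coordinate of the sum uses at least $m$ fair coins. Set aside the first $m$ coins in each coordinate. Up to this error, the sum is an integer vector plus an independent vector of independent $\mathrm{Binomial}(m,1/2)$ variables.

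For large $M$ we have $m/8\ge\eta M/16$. It therefore suffices to approximate a centred $\mathrm{Binomial}(m,1/2)$ variable, within $Cm^{-D}$ in total variation, by $\mathrm{round}(\zeta+\sqrt{m/8}\,Z_1)$ for some $\zeta$ independent of $Z_1$.

\medskip
\noindent\textbf{Step 2.} For real $s$, consider
\[
\chi(y,s)=\exp\Big\{\frac{\log\cos(s\sqrt y/2)}{y}+\frac{s^2}8\Big\}\,\frac{s\sqrt y/2}{\sin(s\sqrt y/2)} .
\]
This function is analytic in $y$ on the disc $|y|\le(1+s^4)^{-1}$, where it is bounded by an absolute constant. Its Taylor coefficients in $y$ are real even polynomials in $s$, and $\chi(0,s)=\chi(y,0)=1$. Let $Q_m(s)$ be its Taylor polynomial of degree $D$ in $y$, evaluated at $y=1/m$. Cauchy's estimate gives, for large $m$,
\begin{equation}\label{eq-cauchy}
|\chi(1/m,s)-Q_m(s)|\le C\{(1+s^4)/m\}^{D+1},\qquad|s|\le m^{1/5}.
\end{equation}

Let $\varphi$ be the real function with Fourier transform $\exp(-mt^2/16)Q_m(\sqrt m\,t)$. It integrates to one. It equals the $\mathcal N(0,m/8)$ density times $1+m^{-1}\widetilde Q_m(x/\sqrt m)$, where $\widetilde Q_m$ is a polynomial with bounded degree and bounded coefficients. Its negative part therefore has mass $O(m^{-D-1})$. Let $\zeta$ have density proportional to its positive part.

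By Fourier inversion, the probability that $\mathrm{round}(\zeta+\sqrt{m/8}\,Z_1)$ equals an integer $x$ is
\[
\frac1{2\pi}\int_\R\exp(-mt^2/8)\,Q_m(\sqrt m\,t)\,\frac{\sin(t/2)}{t/2}\,\cos(tx)\,\mathrm dt+O(m^{-D-1}).
\]
The corresponding binomial probability is $(2\pi)^{-1}\int_{-\pi}^\pi\cos^m(t/2)\cos(tx)\,\mathrm dt$. The two differ by $O(m^{-D-1})$, uniformly in $x$. This follows from \eqref{eq-cauchy} on $|\sqrt m\,t|\le m^{1/5}$, and elsewhere from Gaussian tails and the bound $\cos^m(t/2)\le\exp(-mt^2/8)$ on $[-\pi,\pi]$. Summing over the $m+1$ points in the support of the binomial bounds the total variation distance.
\end{proof}

The next lemma constructs an approximate score for shifts of the node effects. The Gaussian component alone would give a score of size $\sqrt n\,\|u\|/\sigma$. When $\sigma^2\asymp M$, the lemma removes the factor $\sqrt n$. Its proof combines the antisymmetric functions of exchangeable pairs of \citet{stein1986} with the logarithmic mean, which also serves as a discrete chain rule in \citet{maas2011}.

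\begin{lemma}\label{lem-score}
Fix a model and an integer $\ell\ge1$. Let $Y=\sum_{t=1}^M\bA(t)+\sigma Z$, with independent summands and $\sigma^2\ge nL$. There is a random vector $U\in(\R^L)^n$, defined jointly with $Y$, such that for all $u\in(\R^L)^n$, all $\beta\ge2$ and all measurable $f$ with $|f|\le1$,
\begin{gather}
\Big|\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\E f(Y+\tau Ju)-\E\{\langle u,U\rangle f(Y)\}\Big|\le C\sqrt n\,(n/\sigma^2)^{\ell/2}\|u\|,\label{eq-score1}\\
\|\langle u,U\rangle\|_{L^\beta}\le C_\beta M^{-1/2}\|u\| .\label{eq-score2}
\end{gather}
The constants depend only on the model, $\ell$ and $\beta$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Generate one snapshot by comparing each $X_i^\top W_{(l)}X_j$ with an independent uniform variable. Let $\E_i$ denote integration over $X_i$ alone, with the other positions and all the uniform variables held fixed. Write
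\[
\bA=\bA^{-i}+R_i(X_i),
\]
where $R_i(x)\in\R^N$ consists of the entries at pairs containing $i$, computed with $X_i=x$. Then $\bA^{-i}$ does not depend on $X_i$, and $\|R_i(x)\|^2\le nL\le\sigma^2$. Put
\[
\psi_i(x)=u_i^\top\Gamma^+g(x),\qquad \mathbf b_i=\E_i\{\psi_i(X_i)R_i(X_i)\}.
\]
We have $\E\psi_i(X_i)=0$ and $|\psi_i|\le C\|u_i\|$. Also $\E\{\psi_i(X_i)\bA_{ij}\}=\Gamma\Gamma^+u_i$, so that
\begin{equation}\label{eq-b}
\sum_i\E\mathbf b_i=Ju .
\end{equation}

The function
\[
\lambda(y_1,y_2,y_3)=\frac{(y_1-y_2)\exp(y_3)}{\exp(y_1)-\exp(y_2)}
\]
is analytic near the origin, equals one there, and is symmetric in $y_1,y_2$. Let $\lambda_\ell$ be its Taylor polynomial of degree $\ell$, which has the same symmetry. The entire function
\[
\mathcal E(y)=\lambda_\ell(y)\{\exp(y_1)-\exp(y_2)\}-(y_1-y_2)\exp(y_3)
\]
has no terms of degree at most $\ell$. The absolute values of its coefficients of degree $m>\ell$ sum to at most $C/(m-\ell)!$.

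Let $F(y)=\E f(y+\sigma Z)$. Given points $x_1,x_2,x_3$, write $\partial_a=\partial_{R_i(x_a)}$. By \eqref{eq-gauss},
\begin{equation}\label{eq-E}
\sup_y|\mathcal E(\partial_1,\partial_2,\partial_3)F(y)|\le C\sum_{m>\ell}\frac{\sqrt{m!}}{(m-\ell)!}\Big(\frac{nL}{\sigma^2}\Big)^{m/2}\le C\Big(\frac n{\sigma^2}\Big)^{\ell/2}.
\end{equation}

\medskip
\noindent\textbf{Step 2.} Let $x_1,x_2,x_3$ be fresh independent draws from $\mathcal F$, and let $\E_x$ integrate over them. Define the random polynomial
\[
\Psi_i(z)=\E_x\Big[\{\psi_i(X_i)-\psi_i(x_2)\}\,\lambda_\ell\big(\langle z,R_i(X_i)\rangle,\langle z,R_i(x_2)\rangle,\langle z,R_i(x_3)\rangle\big)\Big].
\]
By antisymmetry, $\E_i\Psi_i=0$. Exchanging $x_1$ and $x_2$, and then applying \eqref{eq-E}, gives
\begin{align*}
\E_i\{\Psi_i(\nabla)F(\bA)\}
&=\tfrac12\E_x\big[\{\psi_i(x_1)-\psi_i(x_2)\}\lambda_\ell(\partial_1,\partial_2,\partial_3)\{\exp(\partial_1)-\exp(\partial_2)\}F(\bA^{-i})\big]\\
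&=\tfrac12\E_x\big[\{\psi_i(x_1)-\psi_i(x_2)\}(\partial_1-\partial_2)\exp(\partial_3)F(\bA^{-i})\big]+\varepsilon_i\\
&=\E_i\{\partial_{\mathbf b_i}F(\bA)\}+\varepsilon_i,
\end{align*}
where $|\varepsilon_i|\le C\|u_i\|(n/\sigma^2)^{\ell/2}$. Now put
\[
\Psi(z)=\sum_{i=1}^n\big\{\Psi_i(z)-\langle z,\mathbf b_i-\E\mathbf b_i\rangle\big\}.
\]
This polynomial is linear in $u$ and has mean zero. By \eqref{eq-b} and $\sum_i\|u_i\|\le\sqrt n\|u\|$,
\begin{equation}\label{eq-Psi}
\big|\E\{\Psi(\nabla)F(\bA)\}-\E\,\partial_{Ju}F(\bA)\big|\le C\sqrt n\,(n/\sigma^2)^{\ell/2}\|u\| .
\end{equation}

Let $\overline\Psi$ be the mean of the polynomials $\Psi$ built from the $M$ snapshots, and define $U$ by $\langle u,U\rangle=\overline\Psi^{\,\sharp}$. Apply \eqref{eq-Psi} to each snapshot conditionally on the others, which only translates $f$. Averaging over the snapshots and using \eqref{eq-ibp} gives \eqref{eq-score1}.

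\medskip
\noindent\textbf{Step 3.} By \eqref{eq-gauss} and $\|R_i(x)\|\le\sigma$, the $i$th summand of $\Psi$ has $\|\cdot\|_\sigma$ norm at most $C\|u_i\|$. Its constant term is $\psi_i(X_i)$. It involves only the coordinates of $z$ at pairs containing $i$, so each nonconstant monomial occurs in at most two summands. Since distinct monomials are orthogonal for $\|\cdot\|_\sigma$,
\[
\|\Psi\|_\sigma\le\Big|\sum_i\psi_i(X_i)\Big|+C\|u\| .
\]
By Hoeffding's inequality, the right side has $L^\beta$ norm at most $C_\beta\|u\|$. Applying (M1) conditionally on the snapshots, and then (M2), gives \eqref{eq-score2}.
\end{proof}

\begin{lemma}\label{lem-count}
Let $\bM^{r,s}=\E(\mathbf g^{\otimes r}\otimes\mathbf K^{\otimes s})$ and $e=r+s\ge1$. Then $\|\bM^{r,s}\|^2\le(27Lne)^e$. Moreover, for $T>n$,
\[
T^{-e}\|\bM_0^{r,s}-\bM_1^{r,s}\|^2\le C\Lambda/T^2,
\]
where $C$ depends only on $e$ and $L$.
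\end{lemma}

\begin{proof}
Each entry is the moment of a diagram with $e$ items, and is at most $3^e$ in absolute value. It is indexed by $e$ layers and at most $2e$ nodes. By (F1), a nonzero entry involves at most $e$ distinct nodes. If $e\le n$, there are at most $L^e\binom ne e^{2e}\le(3Lne)^e$ such entries. If $e>n$, there are at most $L^en^{2e}\le(Lne)^e$. This proves the first claim.

For the second, there are finitely many diagrams with $e$ items. Each diagram $H$ accounts for at most $Cn^{v(H)}$ entries, and only those in $\cD$ contribute.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

\begin{proof}
\textbf{Step 1: the lower bound.} Let $H$ maximize \eqref{eq-Lambda} and put $e=e(H)\le q_*$. Let $\nu_\iota$ be the law of $e$ independent batches from $\cM_\iota$, for $\iota\in\{0,1\}$. By Lemma~\ref{lem-stat}, the means of $\Phi_H$ under $\nu_0$ and $\nu_1$ differ by some $\delta\ge\delta_*$, and both variances are at most $V=C/\Lambda$. Centre $\Phi_H$ at the midpoint of its two means. The Cauchy--Schwarz inequality gives
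\[
\delta^2\le\hel^2(\nu_0,\nu_1)\cdot2(\E_0\Phi_H^2+\E_1\Phi_H^2)\le\hel^2(\nu_0,\nu_1)(4V+\delta^2).
\]
Since $\hel^2(\nu_0,\nu_1)\le e\,\hel^2(\mu_0^{*T},\mu_1^{*T})$, the lower bound follows.

\medskip
\noindent\textbf{Step 2: reduction to one replacement.} As $\hel^2\le2$, it remains to prove that $\hel^2\le C\Lambda$. If $\Gamma_0\ne\Gamma_1$, then $\cD$ contains a single node with two legs, so $\Lambda\ge n$ and there is nothing to prove. Assume that $\Gamma_0=\Gamma_1$, so that the two models share the map $J$.

Put $D=q_*\ge2$, so that $\Lambda\ge T^{2-D}$. We have $n\le T$ and $n/T\le T^{-\epsilon/(1+\epsilon)}$. We can therefore choose integers $r_0,s_0,\ell\ge2$, in this order and depending only on $D$ and $\epsilon$, such that
\begin{equation}\label{eq-choice}
(n/T)^{r_0/2}\le T^{-D},\qquad n^{r_0/2}(n/T)^{s_0/2}\le T^{-D},\qquad n^{2(r_0+s_0)}\sqrt n\,(n/T)^{\ell/2}\le T^{-D}.
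\end{equation}
From now on, $n$ is large enough in terms of these choices.

Write $T=T_1+T_2$ with $T_1,T_2\ge T/3$. By the triangle inequality through $\mu_0^{*T_1}*\mu_1^{*T_2}$, and the symmetry between the models, it suffices to bound
\[
\hel_*=\hel(\mu_0^{*T_1}*\mu_0^{*T_2},\ \mu_0^{*T_1}*\mu_1^{*T_2}).
\]
Apply Lemma~\ref{lem-gauss}, with exponent $D+2$, to $\lfloor T/6\rfloor$ of the $T_1$ common snapshots. Split the resulting Gaussian vector into $r_0+s_0$ independent parts of equal variance $\sigma^2\asymp T$. From the other common snapshots, form $r_0$ sets of $M=\lfloor T/(6r_0)\rfloor$ snapshots each. Let $\rho$ be the law of
\[
Y=\sum_{a=1}^{r_0}Y_a+\sigma\sum_{b=1}^{s_0}Z_b' ,
\]
where all summands are independent, each $Y_a$ is as in Lemma~\ref{lem-score} under $\cM_0$, and each $Z_b'$ is standard Gaussian.

Rounding commutes with adding integer vectors. Adding $\Xi$, adding the unused snapshots and rounding are all Markov kernels. Hence
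\begin{equation}\label{eq-swap}
\hel_*\le\hel(\rho*\mu_0^{*T_2},\rho*\mu_1^{*T_2})+CT^{-D/2}\le T\,\hel(\rho*\mu_0,\rho*\mu_1)+CT^{-D/2},
\end{equation}
where the second inequality replaces one snapshot at a time.

\medskip
\noindent\textbf{Step 3: expansion of one snapshot.} Let $|f|\le1$ and $F(y)=\E f(Y+y)$. Let $U_a$ be the vector that Lemma~\ref{lem-score} attaches to $Y_a$, and let $U_b'=Z_b'/\sigma$.

A derivative of a convolution can be placed on any of its factors. We place derivatives in directions $Ju$ on distinct $Y_a$, and all other derivatives on distinct $\sigma Z_b'$. By Lemma~\ref{lem-score}, differentiating the law of $Y_a$ along $Ju$ amounts to weighting it by $\langle u,U_a\rangle$, up to a signed measure of total mass at most $C\sqrt n(n/T)^{\ell/2}\|u\|$ in absolute value. By \eqref{eq-score2} and \eqref{eq-choice}, the differentiated law has total variation norm at most $C\|u\|/\sqrt T$. As $\|\mathbf g\|^2\le nL$, it follows that
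\[
\sup_y|\partial_{J\mathbf g}^{r_0}F(y)|\le C(n/T)^{r_0/2}\le CT^{-D}.
\]

Let $(\mathbf g,\mathbf K)$ come from a further independent snapshot of either model. Expand in $J\mathbf g$ with a remainder of order $r_0$, and then in $\mathbf K$ to all orders. This gives
\begin{equation}\label{eq-taylor}
\E F(J\mathbf g+\mathbf K)=\sum_{r<r_0}\sum_{s\ge0}\frac{\E\,\partial_{J\mathbf g}^r\partial_{\mathbf K}^sF(0)}{r!\,s!}+O(T^{-D}).
\end{equation}
The expectation in the $(r,s)$ term is the inner product of $\nabla^{r+s}F(0)$ with $\bM^{r,s}$, after applying $J$ to the first $r$ indices of the latter. Put $e=r+s$. By \eqref{eq-gauss} and Lemma~\ref{lem-count}, for $e\ge1$ this term is at most
\[
\frac{\sqrt{e!}}{r!\,s!}\,(2n)^{r/2}\Big(\frac{27Lne}{\sigma^2}\Big)^{e/2}\le(2n)^{r_0/2}\Big(\frac{Cn}T\Big)^{e/2}
\]
in absolute value, where we used $e!\le2^er!\,s!$ and $e^e\le3^ee!$. Since $n/T\le n^{-\epsilon}$, the terms with $s\ge s_0$ are dominated by a geometric series. By \eqref{eq-choice}, their sum is $O(T^{-D})$.

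In each remaining term, we replace the derivatives by the weights $U_a$ and $U_b'$, one entry of $\bM^{r,s}$ at a time. For $U_b'$ this is exact. There are at most $Cn^{2(r_0+s_0)}$ entries, all bounded, and each incurs an error of at most $C\sqrt n(n/T)^{\ell/2}$. Define
\[
\Omega_\iota=\sum_{r<r_0}\sum_{s<s_0}\frac1{r!\,s!}\big\langle\bM_\iota^{r,s},\ U_1\otimes\cdots\otimes U_r\otimes U_1'\otimes\cdots\otimes U_s'\big\rangle,
\]
where the term $r=s=0$ is one. By \eqref{eq-choice} and \eqref{eq-taylor}, for a snapshot $\bA\sim\mu_\iota$ independent of $Y$,
\begin{equation}\label{eq-repr}
\sup_{|f|\le1}\big|\E f(Y+\bA-\E\bA)-\E\{\Omega_\iota f(Y)\}\big|\le CT^{-D}.
\end{equation}

\medskip
\noindent\textbf{Step 4: the cost of one replacement.} The vectors $U_a$ and $U_b'$ are independent. By \eqref{eq-score2}, (M3) and Lemma~\ref{lem-count},
\[
\|\Omega_\iota-1\|_{L^{r_0}}\le C\sqrt{n/T}\qquad\text{and}\qquad\|\Omega_0-\Omega_1\|_{L^2}\le C\sqrt\Lambda/T .
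\]
The first bound and \eqref{eq-choice} give
\[
\E|\Omega_\iota-(\Omega_\iota\vee\tfrac12)|\le2^{r_0-1}\E|\Omega_\iota-1|^{r_0}\le CT^{-D}.
\]
Let $w_\iota(y)=\E(\Omega_\iota\vee\frac12\mid Y=y)$. By \eqref{eq-repr}, the law of $Y+\bA-\E\bA$ is within $CT^{-D}$ of the positive measure $w_\iota\rho$ in total variation norm. It is therefore within $CT^{-D/2}$ of it in Hellinger distance.

The translation $\E\bA$ is the same for both models, because $p_0=p_1$. The square root is $1$-Lipschitz on $[1/2,\infty)$, so Jensen's inequality yields
\[
\hel(\rho*\mu_0,\rho*\mu_1)\le\big\|\sqrt{w_0(Y)}-\sqrt{w_1(Y)}\big\|_{L^2}+CT^{-D/2}\le\|\Omega_0-\Omega_1\|_{L^2}+CT^{-D/2}.
\]
Substituting in \eqref{eq-swap} gives $\hel_*\le C\sqrt\Lambda+CT^{1-D/2}\le C\sqrt\Lambda$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm-horizon}}\label{app-horizon}

\begin{proof}
\textbf{Step 1: convergence to one.} Suppose that $k_*<\infty$. Choose $H$ with $k(H)=k_*$, taking a cycle if possible. We claim that $H$ is leading. Otherwise $\ex(H)=1$, and $\cD$ contains a diagram of excess zero with $e(H)$ items. That diagram is a disjoint union of cycles, and by (F2) one of them belongs to $\cD$. The index of this cycle is at most $e(H)-2\le k(H)$, contrary to the choice of $H$.

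By Lemma~\ref{lem-stat}, the means of $\Phi_H$ under the two models differ by at least a positive constant. Since $\ex(H)\le1$, both variances are at most
\[
C\big(n^{-1}+T^{e(H)-2}/n^{v(H)}\big).
\]
The second term equals $n^{-v(H)}$ if $k_*=0$, and $(T/n^{1+2/k_*})^{e(H)-2}$ otherwise. It tends to zero in $(i)$ and in the first case of $(ii)$. By Chebyshev's inequality, $e(H)$ independent batches then separate the models with vanishing error.

The Hellinger affinity $1-\hel^2/2$ is multiplicative over independent observations. Hence the affinity of a single batch tends to zero as well, and the total variation distance tends to one.

\medskip
\noindent\textbf{Step 2: convergence to zero.} In $(iii)$ and in the second case of $(ii)$, Theorem~\ref{thm-main} applies, so it suffices to show that $\Lambda\to0$. Let $H$ be a maximizer in \eqref{eq-Lambda}. It is connected, and $e(H)\ge3$ because $k_*\ge1$. If $\ex(H)\ge2$, then $\Lambda\le(n/T)^{e(H)-2}\le n/T$. If $\ex(H)\le1$, which can happen only in $(ii)$, then for large $n$
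\[
\Lambda=\big(n^{1+2/k(H)}/T\big)^{e(H)-2}\le n^{1+2/k_*}/T .
\]
Both bounds tend to zero.
\end{proof}

\section{Proof of Theorem~\ref{thm-delay}}\label{app-delay}

\begin{proof}
\textbf{Step 1: false alarms.} Call a window of groups \emph{pure} if all its snapshots follow one model. In a pure window of length $s\ge b_t$, the values $\Phi_H(u)$ are independent and identically distributed, with variance at most $V_H$. By Chebyshev's inequality, a block mean deviates from $\E\Phi_H$ by more than $\sqrt{8V_Hb_t/s}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most
\[
\exp(-b_t/8)\le\frac{\alpha}{4|\mathcal C_q|t^3}.
\]
At step $t$ the algorithm computes at most $|\mathcal C_q|t$ medians. Hence, on an event $\mathcal B$ of probability at least $1-\alpha$, no median of a pure window ever has such a deviation. Under Assumption~\ref{ass-none} all windows are pure, so $\widehat D_{s,t}\le\tau_{s,t}$ for all $s,t$ on $\mathcal B$. This proves $(i)$.

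\medskip
\noindent\textbf{Step 2: the delay.} Let $u_0=\lfloor\Delta/q\rfloor$. Groups up to $u_0$ follow $\cM_0$, and groups from $u_0+2$ onwards follow $\cM_1$. On $\mathcal B$ there is no alarm at any $t\le u_0$, so $\widehat\Delta>\Delta$. Put
\[
s=\Big\lceil b_{3\Delta}\Big(1+\frac{128\,C_q}{\delta_*^2\Lambda}\Big)\Big\rceil\le\frac{C\log(\Delta/\alpha)}{1\wedge\Lambda},\qquad t=u_0+1+s .
\]
Assumption~\ref{ass-snr} gives $s\le u_0$. Hence $t\le3\Delta$ and $b_t\le s\le t/2$, and the two windows in $\widehat D_{s,t}$ are pure and follow different models. A maximizer in \eqref{eq-Lambda} is leading and belongs to $\mathcal C_q$. On $\mathcal B$, Lemma~\ref{lem-stat}$(a)$ therefore gives
\[
\widehat D_{s,t}\ge\delta_*\sqrt{\Lambda/C_q}-\tau_{s,t}>\tau_{s,t}.
\]
Thus $\widehat\Delta\le qt\le\Delta+q(s+1)$, which proves $(ii)$.

\medskip
\noindent\textbf{Step 3: the lower bound.} Write $\hel=\hel(\mu_0^{*T},\mu_1^{*T})$. The event $E=\{\widetilde\Delta\le\Delta+B\}$ depends on the first $\Delta+B$ batches. Their laws under $\P_\infty$ and $\P_\Delta$ have affinity $(1-\hel^2/2)^B$. By the Cauchy--Schwarz inequality,
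\[
(1-\hel^2/2)^B\le\sqrt{\P_\infty(E)\P_\Delta(E)}+\sqrt{\P_\infty(E^c)\P_\Delta(E^c)}\le2\sqrt\alpha .
\]
If $c$ is small enough, Theorem~\ref{thm-main} gives $\hel^2\le C\Lambda\le1$, so the left side is at least $\exp(-CB\Lambda)$. For $\alpha<1/8$, we conclude that
\[
CB\Lambda\ge\tfrac12\log\{1/(4\alpha)\}\ge\tfrac16\log(1/\alpha),
\]
which proves $(iii)$.
\end{proof}

\end{document}
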